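# A Unitarity Obstruction for Spinning Conformal Fields from Independent Neurons of Bounded Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conformally invariant random tensor fields in $d\ge3$, with finite variance and dimension $\Delta\neq0$, that are infinite-width limits of networks with i.i.d. neurons of bounded complexity. Power-law neurons, cosine neurons and ReLU subnetworks of fixed size are allowed, and no symmetry is assumed at finite width. We prove that a reflection positive limit is Gaussian. This holds for every tensor spin when $d$ is even, and outside an explicit set of spinning fields at or below the unitarity bound when $d$ is odd. In $d=4$ we also determine all limits with the Maxwell two-point function. Their non-Gaussian parts are Poisson gases of flux-carrying two-spheres.

## 1 Introduction

Wide random networks approach Gaussian processes [1], which the neural network–field theory correspondence [2, 3] reads as free fields. Interactions are usually sought at finite width or by correlating the neurons [4]. Every Euclidean field measure has some network representation [5], but finite width conflicts with reflection positivity under broad assumptions [6, 7]. There is a third possible source of interactions. If the parameter density changes with the width, rare neurons with large output can survive at infinite width, and independent neurons then have a non-Gaussian limit.

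Conformal fields entered this subject through the embedding formalism. Halverson, Naskar and Tian treated scalars [8]. Dogra, Halverson and Naskar [9] treated spin $J$, using the neuron

$$(\tilde\Theta\cdot X)^{-\Delta-J}\big((\Theta\cdot X)(\eta\cdot Z)-(\eta\cdot X)(\Theta\cdot Z)\big)^J. \tag{1.1}$$

Their correlators are defined by Wick rotation and, for $\Delta>0$, by discarding a divergent factor. They obtain non-Gaussian "Maxwell-like" correlators from one neuron and Maxwell theory at infinite width. These works leave open how to impose unitarity [8], and how the desired conformal theory constrains the architecture and the parameter density [9].

We address both questions for limits of i.i.d. neurons that exist as finite-variance random fields on physical space, with $d\ge3$ and $\Delta\ne0$. The architecture need only satisfy an algebraic complexity bound. The parameter density may depend arbitrarily on the width, and conformal symmetry is required only of the limit. Apart from a set of exceptional spinning fields in odd $d$, listed in (3.3), we prove the following.

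* A reflection positive limit is Gaussian (Theorem 1).
* The non-Gaussian part of any limit is a Poisson gas of spherical defects. Such gases exist with spin (Theorem 2).
* In $d=4$, the limits with the Maxwell two-point function are parametrized by a measure on the flux of a two-sphere (Theorem 8).

The closest results on unitarity are the finite-width obstructions [6, 7]. For width-dependent densities, [10] uses the sign of the fourth cumulant in $\phi^4$ theory to obtain a Gaussian magnetization; we assume no such sign. Failure of reflection positivity was shown for certain convoluted Lévy noises in [11]. The cosine network of [12] gives another construction of Maxwell theory.

Möbius-invariant Poisson processes of spheres are not new. They occur in eternal inflation [13], and as boundaries of the hyperbolic Poisson flats of [14, 15], whose volume fluctuations are non-Gaussian when the codimension is below $d/2$. The associated square-integrability problem belongs to the theory of discrete series for indefinite Stiefel manifolds [16]. Our complexity bound is Bernstein's growth condition for holonomic modules [17], and our use of algebraic orbits follows the method of Furstenberg and Zimmer [18].

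Section 2 fixes the geometry. Section 3 states and proves the general theorems, Section 4 treats Maxwell theory, and Section 5 discusses the hypotheses. The appendix proves the supporting lemmas.

## 2 Review of the Embedding Formalism

We use the conventions of [19]. Throughout, $d\ge3$, $G=SO^+(d+1,1)$ and $K=SO(d+1)$. The projective null cone is $S^d=\mathbb R^d\cup\{\infty\}$, with Poincaré section $X=(X^+,X^-,X^\mu)=(1,x^2,x^\mu)$.

A *spin* is the space $V$ of real traceless tensors with the symmetry of a Young diagram $\ell_1\ge\dots\ge\ell_r\ge0$, where $r=\lfloor d/2\rfloor$. We write $h$ for the number of nonzero rows. A primary of real dimension $\Delta$ transforms as

$$(g\varphi)(gx)=\Omega(x)^{-\Delta}R(x)\varphi(x),\qquad dg_x=\Omega(x)R(x),\quad R(x)\in SO(d).$$

Let $\mathcal D'_{\Delta,V}$ be the space of distributional primaries on $S^d$. It is dual to the space $\mathcal T_{\Delta,V}$ of smooth primaries of dimension $d-\Delta$. The Sobolev spaces $H^{-s}\subset\mathcal D'_{\Delta,V}$ carry $K$-invariant norms $\|\cdot\|$, and $G$ acts on them by bounded operators.

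We use two elementary facts. The elements of $H^{-s}$ supported at a given point form a finite-dimensional space. For $\Delta\neq0$ there is no nonzero $G$-fixed primary, since it would be smooth and its value at the origin would be dilation invariant.

The map $z_{x,\epsilon}(y)=(y-x)/\epsilon$ zooms in at $x$:

$$(z_{x,\epsilon}\varphi)(y)=\epsilon^\Delta\varphi(x+\epsilon y). \tag{2.1}$$

Every $g\in G$ is uniquely $Uz_{x,\epsilon}$ with $U\in K$, and Haar measure is $dU\,d^dx\,d\epsilon/\epsilon^{d+1}$. In the upper half-space model of hyperbolic space, $g^{-1}o=(x,\epsilon)$, where $o=(0,1)$. The *limit set* $\Lambda(L)$ of a closed subgroup $L$ is the set of accumulation points of $Lo$ in $S^d$.

A *$k$-sphere* $S$, with $1\le k\le d$, is the set of null rays in a Lorentzian subspace $\Pi$ of dimension $k+2$. Planes are included, and $q=d-k$ is the codimension. Let $G_S\cong SO^+(k+1,1)$ be the group acting on $\Pi$ and fixing $\Pi^\perp$ pointwise. The full stabilizer $\hat G_S$ of $S$ is unimodular, $\hat G_S/G_S$ is compact, and the orbits of $\hat G_S$ off $S$ are open.

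For $k<d$, fix a unit $k$-sphere $S_0$ centered at the origin and write $S=a+\rho RS_0$. Invariance under similarities fixes the $G$-invariant measure on spheres up to scale:

$$dS=\rho^{-d-1}\,d^da\,d\rho\,dR, \tag{2.2}$$

where $dR$ is the Haar probability measure on $SO(d)$. The spheres whose diameter in the round metric is at least a fixed positive number form a compact set.

## 3 Spinning Conformal Fields from Independent Neurons

### 3.1 Principles and Results

We call $\Phi$ a *network field* if the following hold.

1. **Conformal invariance:** $\Phi$ is a random element of $\mathcal D'_{\Delta,V}$, with $\Delta\ne0$, whose law is $G$-invariant.
2. **Finiteness:** $\langle\Phi(f)^2\rangle<\infty$ for all $f\in\mathcal T_{\Delta,V}$.
3. **Independent neurons:** There are networks
$$\Phi_N=b_N+\sum_{i=1}^N\varphi_{N,i} \tag{3.1}$$
such that $\Phi_N(f)\to\Phi(f)$ in law for all $f\in C_c^\infty(\mathbb R^d,V)$. The bias $b_N$ is deterministic. For each $N$, the neurons $\varphi_{N,i}$ are i.i.d. $V$-valued distributions on $\mathbb R^d$, with output weights included.
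4. **Bounded complexity:** There is a constant $c$, independent of $N$, such that almost every neuron satisfies
$$\dim\operatorname{span}\{x^\alpha\partial^\beta\varphi^a:\ |\alpha|+|\beta|\le n,\ 1\le a\le\dim V\}\le c\,(n+1)^d\quad\text{for all }n. \tag{3.2}$$

Appendix A.1 verifies (3.2) for the neurons (1.1) on the Poincaré section, for cosine and Gaussian neurons, and for ReLU networks of any fixed size and depth. The constant does not depend on the parameters, so any parameter density is allowed.

Let $\theta$ be the reflection $x^d\to-x^d$, acting on $V$ by any orthogonal involution. The field is *reflection positive* if its law is $\theta$-invariant and $\langle\overline{F(\theta\Phi)}F(\Phi)\rangle\ge0$ for every bounded $F$ depending only on $\Phi$ in $x^d>0$.

We call $(\Delta,V)$ *exceptional* if

$$d=2r+1,\qquad \Delta\in\mathbb Z,\qquad r<\Delta\le r+\ell_r. \tag{3.3}$$

No scalar is exceptional, and nothing is exceptional in even $d$. The exceptional values lie at or below the unitarity bound [20]. In $d=3$ they are $\Delta=2,\dots,J+1$ at spin $J\geq1$.

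**Theorem 1.** *A non-exceptional network field that is reflection positive is Gaussian.*

To prove this we first describe all non-exceptional network fields.

**Theorem 2.** *A non-exceptional network field has*

$$\Psi(f):=\log\langle e^{i\Phi(f)}\rangle=-\tfrac12Q(f,f)+\int\big(e^{i\varphi(f)}-1-i\varphi(f)\big)\,d\nu(\varphi), \tag{3.4}$$

*where $Q$ is a $G$-invariant positive semidefinite form and*

$$\nu=\sum_{1\le q\le d/2}\ \int_{\operatorname{codim}S=q}\mu_S\ dS. \tag{3.5}$$

*Here $\mu_S$ is a measure with finite second moment on $\mathcal W(S)\setminus0$, where $\mathcal W(S)$ is a finite-dimensional space of $G_S$-fixed primaries that are smooth off $S$. Both depend equivariantly on $S$.*

*If $\nu\neq0$, then $\Delta$ is a positive integer. If $\Delta\le d/2$, the elements of $\mathcal W(S)$ are supported on $S$, and only $h\le q\le\Delta$ occurs.*

*Conversely, non-Gaussian network fields exist for every integer $\Delta$ with $\max(1,h)\le\Delta<d/2$, and for $\Delta=h=d/2$.*

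### 3.2 Surviving Neurons Are Spherical

The neurons that survive at infinite width are recorded by a Lévy measure.

**Lemma 3** (Appendix A.2). *Every network field satisfies (3.4) for a unique pair $(Q,\nu)$, with $\nu$ a measure on $H^{-s}\setminus0$ for some $s$. Both are $G$-invariant, and $\int\|\varphi\|^2d\nu<\infty$. For $\nu$-almost every $\varphi$, the bound (3.2) holds with constant $2c$.*

Thus $\Phi$ is Gaussian exactly when $\nu=0$. Also $\langle\Phi(f)^2\rangle=Q(f,f)+\int\varphi(f)^2d\nu$, so $|\Psi(f)|\le\frac12\langle\Phi(f)^2\rangle$.

Let $L\subset G$ be a closed subgroup and $E\subset H^{-s}$ a finite-dimensional $L$-invariant subspace. Write $G\times_LE$ for the set of pairs $[g,v]=[gl,l^{-1}v]$, with $l\in L$. An *ensemble of type $(L,E)$* is a nonzero $G$-invariant measure $m$ on $G\times_L(E\setminus0)$ such that $\int\|gv\|^2dm<\infty$.

**Lemma 4** (Appendix A.3). *The measure $\nu$ is an integral of images of ensembles under $[g,v]\mapsto gv$. In each of them, $L$ has finitely many connected components.*

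An ensemble lifts to $G\times(E\setminus0)$ by integrating over the representatives $(gl,l^{-1}v)$ with left Haar measure $dl$. The lift is finite on compact sets and left $G$-invariant, so it equals $dg\otimes\mu$ for a measure $\mu$ on $E\setminus0$. For nonnegative Borel functions $b$ and $F$ this gives

$$\int_G\int_E b(g)F(gv)\,d\mu\,dg=\int\bar b(g)F(gv)\,dm,\qquad \bar b(g)=\int_Lb(gl)\,dl. \tag{3.6}$$

Taking $b\in C_c(G)$ and $F=\|\cdot\|^2$ shows that $\mu$ has finite second moment. Since $G$ is unimodular, right translation by $l\in L$ gives $l_*\mu=\chi(l)\mu$, where $\chi$ is the modular character of $L$ or its inverse. We always shrink $E$ to the span of the support of $\mu$.

**Lemma 5.** *In an ensemble of type $(L,E)$:*

*(i) $L$ is unimodular and preserves a Euclidean norm on $E$.*

*(ii) If $\Delta\le d/2$, every $v\in E$ is supported in $\Lambda(L)$.*

*Proof.* (i) The tensor $\Sigma=\int v\otimes v\,d\mu$ is positive definite and satisfies $l\Sigma l^T=\chi(l)\Sigma$. The norm $|v|^2=\Sigma^{-1}(v,v)$ therefore satisfies $|lv|^2=\chi(l)|v|^2$. It follows that the finite measure $|v|^2\mu$ is $L$-invariant. A nonzero finite measure on $E\setminus0$ cannot be invariant under a map that multiplies all norms by a constant other than $1$. Hence $\chi=1$.

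(ii) Take a point outside $\Lambda(L)$. After conjugation it lies in a ball $B\subset\mathbb R^d$ whose closure misses $\Lambda(L)$. Put $\hat B=B\times(0,1)$ in hyperbolic space.

The set $\{l\in L:l\hat B\cap\hat B\ne\emptyset\}$ is relatively compact. Indeed, if $l_n\to\infty$, then along a subsequence $l_no\to\xi_+$ and $l_n^{-1}o\to\xi_-$, with $\xi_\pm\in\Lambda(L)$. The maps $l_n$ converge to $\xi_+$ uniformly away from $\xi_-$, so $l_n\hat B$ eventually misses $\hat B$.

Let $b$ be the indicator of $\{g:g^{-1}o\in\hat B\}$. By this compactness and the left invariance of $dl$, the function $\bar b$ is bounded. Then (3.6) gives, for $\mu$-almost every $v$,

$$\int_0^1\frac{d\epsilon}{\epsilon^{d+1}}\int_Bd^dx\,\|z_{x,\epsilon}v\|^2<\infty .$$

Fix a smooth bump function $\zeta$ of integral one, and set $v_\epsilon(x)=\int v(x+\epsilon y)\zeta(y)\,d^dy$. By (2.1), $\epsilon^\Delta|v_\epsilon(x)|\le C\|z_{x,\epsilon}v\|$. Hence

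$$\int_0^1\epsilon^{2\Delta-d-1}\,\|v_\epsilon\|^2_{L^2(B)}\,d\epsilon<\infty .$$

Since $2\Delta\le d$, we have $v_\epsilon\to0$ in $L^2(B)$ along a sequence $\epsilon\to0$. But $v_\epsilon\to v$ as distributions, so $v$ vanishes on $B$. Such $v$ span $E$. $\square$

**Lemma 6.** *Suppose an ensemble has $\Delta\le d/2$ and $L$ has finitely many components. Then $\Lambda(L)$ is a sphere $S$, possibly all of $S^d$, and $G_S\subset L$.*

*Proof.* The identity component $L^0$ has the same limit set as $L$. This set is nonempty by Lemma 5(ii). Let $\Pi$ be a minimal $L^0$-invariant subspace of $\mathbb R^{d+1,1}$ containing a timelike vector. It is not a line, since $L^0$ is noncompact.

Suppose $\Pi$ has a nonzero proper invariant subspace. By minimality, neither this subspace nor its orthogonal complement in $\Pi$ contains a timelike vector. So the subspace is degenerate, and its radical is an invariant null line. We may then assume that $L^0$ fixes $\infty$ and consists of similarities. There are two cases.

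*All scale factors equal one.* Then $\Lambda(L)=\{\infty\}$, so $L$ lies in the stabilizer $G_\infty$. By Lemma 5(ii), $E$ lies in the finite-dimensional space of elements of $H^{-s}$ supported at $\infty$. Pushing $m$ forward gives an ensemble with group $G_\infty$. This group is not unimodular, contradicting Lemma 5(i).

*Some $\gamma\in L^0$ has scale factor $\lambda\neq1$.* Put its finite fixed point at $0$. The eigenvalues of $\operatorname{Ad}\gamma$ have modulus $\lambda$ on translations and modulus one on rotations and dilations. The Lie algebra of $L$ splits accordingly, and unimodularity forces its translation part to vanish. Thus $\Lambda(L)=\{0,\infty\}$. On distributions supported at these points, the eigenvalues of $\gamma$ have moduli $\lambda^{\pm(d+n-\Delta)}$, with $n\ge0$ the number of derivatives. None equals one, again contradicting Lemma 5.

So $L^0$ acts irreducibly on $\Pi$, and in particular $\dim\Pi\ge3$. A connected Lie subgroup of a Lorentz group that acts irreducibly is the whole identity component [21]. A Levi factor of $\operatorname{Lie}L$ therefore has an ideal mapping isomorphically onto $\mathfrak{so}(\Pi)$. This ideal is simple and noncompact, so it acts trivially on the Euclidean space $\Pi^\perp$. Hence $G_S\subset L^0\subset\hat G_S$ for the sphere $S$ defined by $\Pi$, and $\Lambda(L)=S$. $\square$

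Lemmas 5 and 6 do not use $\Delta\ne0$. The next lemma lets us apply them above $d/2$.

**Lemma 7** (Appendix A.4). *For a non-exceptional network field, $\nu$ is carried by a closed $G$-invariant subspace $\mathcal X\subset H^{-s}$ with the following property. There are finitely many bounded equivariant linear maps $\iota_j$ from $\mathcal X$ to Sobolev spaces of primaries $(\Delta_j,V_j)$, with $\Delta_j\le d/2$ and $\bigcap_j\ker\iota_j=0$. If some $\Delta_j$ is an integer, so is $\Delta$.*

When $\Delta\le d/2$ we take $\mathcal X=H^{-s}$ and the identity map.

*Proof of Theorem 2, direct part.* Take an ensemble from Lemma 4; we may assume $E\subset\mathcal X$. Whenever $\iota_jE\ne0$, pushing forward and discarding zero gives an ensemble of type $(L,\iota_jE)$. This happens for at least one $j$.

Lemma 6 gives $\Lambda(L)=S$ and $G_S\subset L$. A connected noncompact simple group has no nontrivial finite-dimensional orthogonal representation, so $G_S$ fixes $E$ pointwise by Lemma 5(i). Since $\Delta\neq0$, we have $S\ne S^d$. By Lemma 5(ii), $E$ is contained in

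$$\mathcal W(S)=\{v\in\mathcal X:\ \text{every }\iota_jv\text{ is }G_S\text{-fixed and supported on }S\}.$$

To describe this space, take $S=\{y=0\}$ in coordinates $(x_\parallel,y)\in\mathbb R^k\times\mathbb R^q$. A nonzero $G_S$-fixed primary $u$ supported on $S$ has all of $S$ as its support. Such primaries are therefore determined by their restriction to $\mathbb R^d$. Invariance under translations along $S$, dilations and $SO(k)$ gives

$$u=P(\partial_y)\,\delta^{(q)}(y), \tag{3.7}$$

where $P$ is a homogeneous polynomial of degree $\Delta_j-q$ with values in $V_j^{SO(k)}$.

Thus $\mathcal W(S)$ is finite-dimensional. If it is nonzero, some $\Delta_j$ is an integer with $q\le\Delta_j\le d/2$. By Lemma 7, $\Delta$ is then an integer. It is positive, because either $\Delta>d/2$ or $\Delta=\Delta_j\ge q$. The branching rule for orthogonal groups says that

$$V^{SO(d-q)}\ne0\iff h\le q, \tag{3.8}$$

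which gives the assertions for $\Delta\le d/2$.

The space $\mathcal W(S)$ is finite-dimensional and $\hat G_S$-invariant. Its elements are therefore smooth on the open orbits of $\hat G_S$, that is, off $S$. A nonzero element determines $S$ through the supports of its images $\iota_jv$. So each nonzero part of $\nu$ of fixed codimension is itself an ensemble with group $\hat G_S$. Formula (3.6) for this ensemble is (3.5). $\square$

### 3.3 Reflection Positivity

Reflection positivity makes correlations analytic in the position of an insertion. A sphere gas, on the other hand, responds much more strongly to points that lie on a common sphere than to points that do not. We show that the two properties are incompatible.

*Proof of Theorem 1.* Suppose $\nu\ne0$, so that $\Delta>0$. Let $k<d$ be the largest dimension of a sphere with $\mu_S\ne0$.

Let $e$ be the unit vector in the $x^d$ direction. Choose a $k$-plane $S$ through the origin that neither contains $e$ nor is orthogonal to it. Choose $x_1,\dots,x_{k+2}\in S\cap\{x^d<0\}$ with linearly independent null vectors, and choose $x_0\in S\cap\{x^d>0\}$. Fix $v_0\ne0$ in the support of $\mu_S$.

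For every integer $M\geq1$ there is a test function $f$, supported in the unit ball, with vanishing moments of order less than $M$ and with $v_0(f)\ne0$. Otherwise $v_0$ would be a polynomial on that ball. Being homogeneous of degree $-\Delta<0$, it would vanish there, and hence everywhere by $G_S$-invariance. Multiply $f$ by a constant so that

$$0<v_0(f)<1,\qquad \langle\Phi(f)^2\rangle^{1/2}\le\frac1{2(k+3)}. \tag{3.9}$$

Define $f_{x,\epsilon}$ by $\varphi(f_{x,\epsilon})=(z_{x,\epsilon}\varphi)(f)$. By conformal invariance, $\Phi(f_{x,\epsilon})$ has the same variance as $\Phi(f)$. Put $f_0=f_{x_0+te,\epsilon}$ and $f_j=f_{x_j,\epsilon}$ for $j\ge1$, and consider

$$J_\epsilon(t)=\int\prod_{j=0}^{k+2}\big(1-\cos\varphi(f_j)\big)\,d\nu(\varphi).$$

We prove three estimates for small $\epsilon$.

**Analyticity.** Write $\prod_j(1-\cos y_j)=\sum_\sigma c_\sigma e^{i\sigma\cdot y}$, with $\sigma\in\{-1,0,1\}^{k+3}$. The left side vanishes to order greater than two at $y=0$. Hence $\sum_\sigma c_\sigma p(\sigma)=0$ for every polynomial $p$ of degree at most two. By (3.4),

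$$J_\epsilon(t)=\sum_\sigma c_\sigma\Psi\Big(\sum_j\sigma_jf_j\Big).$$

Reflection positivity and translation invariance give the Osterwalder–Schrader Hilbert space [22]. Its norm is bounded by the $L^2$ norm, and translation by $te$ acts as $e^{-t\mathsf H}$, with $\mathsf H\ge0$ and $\mathsf H\mathbf 1=0$. Put $t_*=x_0^d/2$. Then

$$Z_\sigma(t):=\big\langle e^{i\Phi(\sum_j\sigma_jf_j)}\big\rangle=\big(\psi_-,e^{-(t+t_*)\mathsf H}\psi_+\big).$$

Here $\psi_+$ is the class of $e^{i\sigma_0\Phi(f_{x_0-t_*e,\epsilon})}$, and $\psi_-$ is the class of the reflected conjugate of the remaining factors. Both have norm at most one. So $Z_\sigma$ extends holomorphically to $\operatorname{Re}t>-t_*$, where (3.9) gives

$$|Z_\sigma-1|\le\|\psi_--\mathbf 1\|+\|\psi_+-\mathbf 1\|\le\tfrac12 .$$

The principal logarithm of $Z_\sigma$ agrees with $\Psi$ for real $t$, since there $|\Psi|\le1/8$. Thus $J_\epsilon$ is holomorphic in this half-plane and satisfies $|J_\epsilon|\le2^{k+3}$, for all $M$ and all small $\epsilon$.

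**Lower bound at $t=0$.** For $x\in S$, the zoom $z=z_{x,\epsilon}$ belongs to $G_S$. So for $v\in\mathcal W(S)$ and $\xi\in\operatorname{Lie}G$,

$$(e^\xi v)(f_{x,\epsilon})=(e^{\operatorname{Ad}_z\xi}v)(f),\qquad |\operatorname{Ad}_z\xi|\le C\epsilon^{-1}|\xi|.$$

Let $v$ range over a small fixed neighborhood of $v_0$, and let $|\xi|\le\epsilon^2$. On the neurons $e^\xi v$, every factor in $J_\epsilon(0)$ is bounded below by a positive constant.

If $\xi$ ranges instead over a small fixed ball, these neurons have positive $\nu$-measure, by (3.6). That larger set is covered by $O(\epsilon^{-2\dim G})$ translates of the smaller one. Invariance of $\nu$ gives

$$J_\epsilon(0)\ge c_M\,\epsilon^{2\dim G},\qquad c_M>0. \tag{3.10}$$

**Upper bound for $1\le t\le2$.** Now $x_0+te\notin S$, so the null vectors of the $k+3$ insertion points are linearly independent. Independence is an open condition. Hence there is $\delta>0$, uniform in $t$, such that every sphere $S'$ of dimension at most $k$ is at distance at least $2\delta$ from some insertion point $x$.

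If $\Delta\le d/2$, a neuron in $\mathcal W(S')$ vanishes near that point, and $J_\epsilon(t)=0$.

If $\Delta>d/2$, give the spaces $\mathcal W(S')$ equivariant norms $|\cdot|$. We claim that

$$\|\varphi\|_{C^M(B(x,\delta))}\le C_M(\operatorname{diam}S')^\Delta\,|\varphi|,\qquad\varphi\in\mathcal W(S'), \tag{3.11}$$

with the diameter taken in the round metric. For diameters bounded below, this follows from compactness and smoothness off $S'$. A small sphere can be moved by $K$ to $\rho S_0$, with $\rho$ comparable to its diameter. In the inverted coordinate $x'$ around $\infty$, the neuron is then $\rho^\Delta u(\rho x')$, where $u\in\mathcal W(S_0)$ is smooth near $x'=0$ and $|u|=|\varphi|$. The image of $B(x,\delta)$ lies in a bounded region of this chart. This proves (3.11).

By (2.2) and $2\Delta>d$, the right side of (3.11) is square-integrable against $\nu$. The vanishing moments of $f$ give $|\varphi(f_{x,\epsilon})|\le C_M\epsilon^{\Delta+M}\|\varphi\|_{C^M(B(x,\delta))}$. Use $1-\cos y\le y^2/2$ at this point, and bound the other factors by $2$. In both cases we obtain

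$$0\le J_\epsilon(t)\le C_M\,\epsilon^{2M}\qquad(1\le t\le2). \tag{3.12}$$

**Conclusion.** Let $\omega>0$ be the harmonic measure of the slit $[1,2]$, seen from $0$, in the half-plane $\operatorname{Re}t>-t_*$. It depends on neither $M$ nor $\epsilon$. The maximum principle for $\log|J_\epsilon|$, with (3.12) and the uniform bound, gives $J_\epsilon(0)\le C'_M\,\epsilon^{2M\omega}$. Choose $M>\dim G/\omega$ and let $\epsilon\to0$. This contradicts (3.10). $\square$

### 3.4 Concrete Realization

We now prove the converse in Theorem 2. Let $q=\Delta$ be an integer with $\max(1,h)\le q\le d/2$, and put $k=d-q$. By (3.8) there is a nonzero $T\in V^{SO(k)}$. It extends to a $G_S$-equivariant tensor $T(x)$ along $S$. Test fields have dimension $k$, so

$$u(f)=\int_ST(x)\cdot f(x)\,d\mathrm{vol}_S$$

is a $G_S$-fixed primary. For symmetric spin $J$, an example in embedding space is

$$u(X,Z)=\delta(\Theta_1\cdot X)\cdots\delta(\Theta_q\cdot X)\,(\Theta_1\cdot Z)^J,\qquad\Theta_i\cdot\Theta_j=\delta_{ij}.$$

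Let $\mu_S$ be the invariant probability measure on the compact orbit $\hat G_Su$, and put $\nu=\int\mu_S\,dS$.

To check that $\int\varphi(f)^2d\nu<\infty$, a partition of unity and invariance let us take $f\in C_c^\infty(\mathbb R^d,V)$. By compactness, only small spheres near its support matter. Let $u$ be a neuron on $S_0$, and let $\varphi$ be its transport to $a+\rho RS_0$. Then

$$\varphi(f)=\rho^{d-\Delta}\Big(f(a)\cdot R\!\int u\,d^dx+O(\rho)\Big).$$

By (2.2), this is square-integrable when $\Delta<d/2$. When $\Delta=h=d/2$, the vector $\int u\,d^dx$ is fixed by $SO(k+1)$ and so vanishes by (3.8). The integral again converges. Thus (3.4), with $Q=0$, defines a non-Gaussian field satisfying Principles 1 and 2.

Each component of a neuron is a polynomial of bounded degree times the surface measure of a sphere. These have bounded complexity, by Appendix A.1.

Finally, let $\nu_N$ be restrictions of $\nu$ that increase to $\nu$, with total masses $|\nu_N|\le N$ and $|\nu_N|=o(N)$. Draw the neurons from $\nu_N/N+(1-|\nu_N|/N)\delta_0$, and choose $b_N$ to center the sum. Then

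$$\langle e^{i\Phi_N(f)}\rangle=\Big(1+\frac{I_N}N\Big)^Ne^{-i\int\varphi(f)d\nu_N},\qquad I_N=\int(e^{i\varphi(f)}-1)\,d\nu_N. \tag{3.13}$$

By Cauchy–Schwarz, $|I_N|^2\le|\nu_N|\int\varphi(f)^2d\nu_N=o(N)$. So (3.13) converges to $e^{\Psi(f)}$. This completes the proof of Theorem 2. $\square$

## 4 4d Maxwell CFT from a Gas of Spheres

### 4.1 Maxwell-like theories

Let $d=4$, $\Delta=2$ and $V=\Lambda^2\mathbb R^4$, with inner product summed over $\mu<\nu$. The action $\frac14\int F_{\mu\nu}F^{\mu\nu}$ gives the covariance

$$C(f,f)=\int\frac{d^4p}{(2\pi)^4}\,|\mathsf P(p)\hat f(p)|^2,$$

where $\mathsf P(p)$ is the orthogonal projector onto $p\wedge\mathbb R^4$. At separated points this is the field-strength correlator of [9].

An orthonormal spacelike pair $\Theta,\eta$ defines an oriented two-sphere $S=\{\Theta\cdot X=\eta\cdot X=0\}$. Take (1.1) with $\Delta=J=1$ and change its denominator:

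$$A_S(X,Z)=\frac1{2\pi}\,\frac{(\Theta\cdot X)(\eta\cdot Z)-(\eta\cdot X)(\Theta\cdot Z)}{(\Theta\cdot X)^2+(\eta\cdot X)^2}.$$

This is the normalized angular one-form around $S$. Its field strength is a unit flux on $S$:

$$F_S=dA_S=\delta(\Theta\cdot X)\,\delta(\eta\cdot X)\,d(\Theta\cdot X)\wedge d(\eta\cdot X).$$

**Theorem 8.** *The two-form network fields in $d=4$ with $\Delta=2$ and covariance $C$, contact terms included, are exactly those with*

$$\Psi(f)=-\frac{\tau}2\,C(f,f)+\int_0^\infty\kappa(dw)\int dS\,\big(\cos(wF_S(f))-1\big), \tag{4.1}$$

*where $\tau\ge0$, $\kappa$ is a measure on $(0,\infty)$, and*

$$\tau+\frac{4\pi^2}3\int w^2\,\kappa(dw)=1. \tag{4.2}$$

*Different $\kappa$ give different laws, and reflection positivity fails whenever $\kappa\ne0$.*

*Proof.* We first compute the covariance $\int F_S(f)^2dS$, which is finite by Section 3.4. Integration over the center $a$ makes it a Fourier multiplier. Since $F_S$ is closed, the multiplier at $p$ has range in $p\wedge\mathbb C^4$. The rotations fixing $p$ act irreducibly on this space, so the multiplier is a multiple of $\mathsf P(p)$.

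For a sphere of radius $\rho$ bounding a ball $B\subset\mathbb R^3\times\{0\}$, we have $F_S=\pm\,d\mathbf 1_B\wedge\delta(x^4)dx^4$. Therefore $|\hat F_S(p)|=4\pi\rho^2|j_1(\rho|p_\parallel|)|$, where $j_1$ is the spherical Bessel function and $p_\parallel$ is the projection of $p$ to $\mathbb R^3$. The trace of the multiplier is

$$\int dR\int_0^\infty\frac{d\rho}{\rho^5}\,|\hat F_S(p)|^2=16\pi^2\int_0^\infty j_1(s)^2\,\frac{ds}s=4\pi^2 .$$

Since $\operatorname{tr}\mathsf P=3$, we obtain

$$\int F_S(f)^2\,dS=\frac{4\pi^2}3\,C(f,f). \tag{4.3}$$

Now take a network field with covariance $C$. Here $h=2$, so Theorem 2 forces $q=2$. By (3.7), $\mathcal W(S)$ is spanned by $F_S$ and its Hodge dual $*F_S$. The form $C$ vanishes on coexact test forms, so $\nu$-almost every neuron is closed. Since $*F_S$ is not closed, $\mu_S$ is carried by $\mathbb RF_S$. It is symmetric, because $\hat G_S$ contains an element reversing the orientation of $S$. This gives the second term of (4.1). By (4.3), $Q=\tau C$ with $\tau$ as in (4.2).

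Conversely, (4.3) shows that (4.1) defines a $G$-invariant field with covariance $C$. Its second term is obtained from networks by the truncation in Section 3.4. To obtain the first term when $\tau>0$, add to $\nu_N$ spheres with intensity $\lambda_N\,dS$ and flux $\pm w_N$, where $w_N^2=3\tau/(4\pi^2\lambda_N)$. Restrict these spheres to increasing compact sets. Let $\lambda_N\to\infty$ and let the sets exhaust all spheres, slowly enough that $|\nu_N|=o(N)$. By dominated convergence their contribution tends to $-\frac\tau2C(f,f)$, and (3.13) applies as before.

The last two assertions follow from Lemma 3 and Theorem 1. $\square$

### 4.2 Maxwell CFT at large density

Take $\tau=0$ and $\kappa=\lambda\delta_w$, with $w^2=3/(4\pi^2\lambda)$. The function $S\mapsto F_S(f)$ is bounded and square-integrable, so all smeared correlators are finite. The odd ones vanish, and the connected even ones are

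$$\langle F(f_1)\cdots F(f_{2n})\rangle_c=\lambda^{1-n}\Big(\frac3{4\pi^2}\Big)^n\int dS\,\prod_{j=1}^{2n}F_S(f_j).$$

At every density $\lambda>0$, this field is non-Gaussian, exactly conformally invariant, and has the Maxwell two-point function. It satisfies the Bianchi identity almost surely. As $\lambda\to\infty$, all its correlators converge to those of Maxwell theory. No Wick rotation or limit in $\Delta$ is involved.

## 5 Discussions

Within Principles 1–4 and outside (3.3), no choice of architecture, parameter density or width scaling produces a non-Gaussian reflection positive conformal field. In four dimensions this covers every tensor spin. A network construction of such a field with finite variance must give up either i.i.d. neurons or the complexity bound.

The complexity bound cannot simply be dropped. The Wick square of the free field in $d=3$ is conformal, reflection positive and non-Gaussian, and it has finite variance. It is also a centered Poisson sum of occupation measures of Brownian loops [23], and so satisfies Principle 3.

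Several cases are not covered. In the exceptional range, discrete series representations prevent the reduction in Lemma 7, so conserved currents in $d=3$ remain open. We have not treated activations such as $\tanh$, fields of infinite variance, fermions, or $d=2$. Our theorems concern real random fields on physical space. They do not apply to correlators defined only by continuation from a Euclidean embedding space.

## Appendix A: Calculation Details

### A.1 Architectures of bounded complexity

The dimension in (3.2) is the rank of the matrix of pairings of the $x^\alpha\partial^\beta\varphi^a$ with a countable dense set of test functions. So (3.2) is equivalent to the vanishing of countably many minors, each a polynomial in finitely many values $\varphi(f)$. In particular it is preserved by scalar multiples and distributional limits. The constants add under sums.

Consider the function

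$$P\,e^{P_0}\prod_{i=1}^m(P_i)_+^{\lambda_i},$$

where all the polynomials have degree at most $D\ge1$, and $P_1,\dots,P_m$ are real. We use Bernstein's count [17]. If $\operatorname{Re}\lambda_i>n$ and $|\alpha|+|\beta|\le n$, applying $x^\alpha\partial^\beta$ gives

$$\tilde P\,e^{P_0}\prod_i(P_i)_+^{\lambda_i-n},\qquad \deg\tilde P\le D+n(m+1)D .$$

This proves (3.2) with a constant depending only on $d$, $m$ and $D$. The minors are analytic in the $\lambda_i$, so the bound persists wherever the distribution is defined by analytic continuation. The same count applies to factors $(P_i\pm i\epsilon)^{\lambda_i}$. Taking real parts at most doubles the constant.

This covers cosines, Gaussians, and (1.1) with either prescription at its singularities. Letting $\lambda_i\to0$ gives polynomials times indicators of sets defined by polynomial inequalities. A ReLU network of fixed size is a sum of boundedly many such terms. The surface measure of a sphere is a limit of multiples of such indicators.

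### A.2 Proof of Lemma 3

By the closed graph theorem, $f\mapsto\Phi(f)\in L^2$ is bounded in some Sobolev norm. Hence $\langle\|\Phi\|^2\rangle<\infty$ in $H^{-s}$ for large $s$. The mean of $\Phi$ is $G$-fixed, so it vanishes.

Let $\mathcal H$ be the $L^2$ closure of the variables $\Phi(f)$. The map $\psi\mapsto\langle\psi\,\Phi\rangle$ from $\mathcal H$ to $H^{-s}$ is injective and equivariant, so $\mathcal H$ has no nonzero $G$-fixed vector. By the Howe–Moore theorem [18], its matrix coefficients vanish at infinity on $G$.

If $\psi$ is orthogonal to all $\Phi(f)$ with $f\in C_c^\infty(\mathbb R^d,V)$, then $\langle\psi\,\Phi\rangle$ is supported at $\infty$. These $\psi$ form a finite-dimensional dilation-invariant subspace, which must be zero by the decay of matrix coefficients. So the variables with $f\in C_c^\infty(\mathbb R^d,V)$ are dense in $\mathcal H$.

We use the limit theorem for i.i.d. arrays [24, Ch. 15]. If sums of $N$ i.i.d. vectors $\xi_{N,i}\in\mathbb R^m$ converge in law, the limit is infinitely divisible. Moreover, $N\operatorname{law}(\xi_{N,1})$ converges vaguely on $\mathbb R^m\setminus0$ to its Lévy measure.

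Absorb $b_N/N$ into each neuron. The limit theorem and the density just proved show that every finite-dimensional marginal of $\Phi$ is infinitely divisible. Infinitely divisible laws on a Hilbert space are weakly closed and have a unique Lévy–Khintchine representation [25]. This gives (3.4). Uniqueness gives the invariance of $Q$ and $\nu$, and $\int\|\varphi\|^2d\nu\le\langle\|\Phi\|^2\rangle$.

Finally, subtract an independent copy of the network. This removes the bias, and the new neurons satisfy (3.2) with constant $2c$. The Lévy measure of the limit is the sum of $\nu$ and its image under $\varphi\mapsto-\varphi$. Each minor in Appendix A.1 depends on finitely many test functions and has a closed zero set. Vague convergence shows that each minor required for the constant $2c$ vanishes $\nu$-almost everywhere. There are countably many such minors. $\square$

### A.3 Proof of Lemma 4

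If $\varphi$ has $p$ indices, lift it to the null cone as

$$\hat\varphi=\varphi^{\mu_1\dots\mu_p}\,(X\wedge\partial_{\mu_1}X)\otimes\dots\otimes(X\wedge\partial_{\mu_p}X),$$

extended with homogeneity $p-\Delta$. This lift is equivariant and takes values in $\mathbb V=(\Lambda^2\mathbb R^{d+1,1})^{\otimes p}$. On the Poincaré section, the components of $\varphi$ are among those of $\hat\varphi$.

Let $\mathcal O_n$ be the tensor product of three spaces: the homogeneous polynomials of degree $n$ in $X$, the elements of order at most $n$ in the enveloping algebra of $G$, and $\mathbb V^*$. It is a finite-dimensional algebraic representation of $G$. An element acts on $\hat\varphi$ by taking a component, differentiating along Lorentz generators, and multiplying. Define

$$\mathcal A_n(\varphi)=\{D\in\mathcal O_n:D\hat\varphi=0\},\qquad E_{\mathcal A}=\{v\in H^{-s}:D\hat v=0\text{ for all }D\in\mathcal A\}.$$

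Both assignments are equivariant, and $\varphi\in E_{\mathcal A_n(\varphi)}$.

We claim that $E_{\mathcal A_n(\varphi)}$ is finite-dimensional for large $n$ whenever $\varphi$ satisfies (3.2) with some constant. That bound says that each component of $\varphi|_{\mathbb R^d}$ generates a holonomic module over the Weyl algebra [17]. Its annihilator has finitely many generators.

Each generator is the restriction of an element of some $\mathcal O_n$, since $\partial_\mu$ is a Lorentz generator and polynomials can be homogenized with $X^+$. This element sends $\hat\varphi$ to a distribution supported on the ray over $\infty$. After multiplication by a high power of $X^+$, it annihilates $\hat\varphi$.

For large $n$, the elements of $E_{\mathcal A_n(\varphi)}$ therefore restrict to tempered solutions of a holonomic system. Such solutions form a finite-dimensional space, by the Bernstein–Kashiwara theorem [26, Thm. 3.2.2]. The kernel of restriction consists of elements of $H^{-s}$ supported at $\infty$, and is also finite-dimensional. This proves the claim.

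Partition the neurons according to the least such $n$ and the dimension of $\mathcal A_n(\varphi)$. The pieces are invariant Borel sets. On each, $\mathcal A_n$ is an equivariant Borel map to a Grassmannian. For an algebraic action, orbits are locally closed, the orbit space is countably separated, and stabilizers have finitely many components [18, §§2.1, 3.1].

Disintegrate the finite measure $\|\varphi\|^2\nu$ over the orbit space, and divide the conditional measures by $\|\varphi\|^2$. By uniqueness of disintegration, almost all of the resulting measures are invariant under a countable dense subgroup of $G$. By continuity they are $G$-invariant. Each has finite second moment.

On the orbit of $\mathcal A$, with stabilizer $L$, send $\varphi$ to $[g,g^{-1}\varphi]$, where $g\mathcal A=\mathcal A_n(\varphi)$. This turns the corresponding measure into an ensemble of type $(L,E_{\mathcal A})$. $\square$

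### A.4 Proof of Lemma 7

Let $\Delta>d/2$, and complexify. The space $\mathcal T=\mathcal T_{\Delta,V}$ is a sum of at most two smooth principal series representations. We use four standard facts.

* **(a)** Smooth principal series, and the smooth vectors of irreducible unitary representations, are admissible of finite length. For finite sums of them, a $(\mathfrak g,K)$-map between the $K$-finite vectors extends to a continuous $G$-map with closed image. The latter is the Casselman–Wallach theorem [27, Ch. 11].
* **(b)** An irreducible unitary representation of $G$ is either in the discrete series, or its $K$-finite vectors form a quotient of those of some $\mathcal T_{\Delta',V'}$ with $\operatorname{Re}\Delta'\le d/2$. This is the Langlands classification in real rank one [27, Ch. 5].
* **(c)** Up to permutations and signs, the infinitesimal character of an irreducible subquotient of $\mathcal T_{\Delta,V}$ is $(\Delta-\frac d2,\ \ell_1+\frac d2-1,\dots,\ell_r+\frac d2-r)$.
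* **(d)** For $\Delta>d/2$, a discrete series representation occurs in $\mathcal T_{\Delta,V}$ only if (3.3) holds. This follows from the composition series for the Lorentz groups [28, 29].

Map $f\in\mathcal T$ to the function $\varphi\mapsto\varphi(f)$ in $L^2(\nu)$. Let $\mathcal N$ be the kernel and $\mathcal H_\nu$ the closure of the image. The $K$-isotypic components of $\mathcal T$ are finite-dimensional, so they map onto those of $\mathcal H_\nu$. Thus $\mathcal H_\nu$ is a finite sum of irreducible unitary representations $\pi_j$. By (a), $\mathcal T/\mathcal N\cong\bigoplus_j\pi_j^\infty$, where $\pi_j^\infty$ denotes the smooth vectors.

By (d), no $\pi_j$ is in the discrete series. By (a) and (b), there are continuous equivariant surjections $p_j:\mathcal T_{\Delta_j,V_j}\to\pi_j^\infty$ with $\operatorname{Re}\Delta_j\le d/2$. By (c), each $\Delta_j$ is real. If $\Delta_j$ is an integer, all entries of the infinitesimal character lie in $\mathbb Z+d/2$, so $\Delta$ is an integer.

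Let $\mathcal X$ be the annihilator of $\mathcal N$ in $H^{-s}$. It carries $\nu$, because $\mathcal N$ is separable. The maps $\varphi\mapsto\varphi\circ p_j$ are equivariant and jointly injective on $\mathcal X$. Continuity of $p_j$ makes them bounded into a Sobolev space. Their real and imaginary parts are the required maps $\iota_j$. $\square$
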